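# Self-calibrating dispersion operators and resistant covariance estimation for curves with identically distributed scores

Claude

*Autonomous unpublished manuscript*

## Summary

Resistant methods for functional data usually target a proxy for the covariance operator, because contamination can mask the tails on which a variance depends. We show that the covariance operator itself can be estimated resistantly when the Karhunen–Loève scores are independent and share an unknown law that is either normal or bounded away from normality. Suppose that a small expected fraction $\varepsilon$ of $n$ curves is contaminated, independently across curves, and that the scores have a bounded moment of order $p\in(2,4]$. For operators of rank $d\le n^{1/2}$, Hilbert–Schmidt norm at most one and trace at most $T\in[1,d^{1/2}]$, the minimax Hilbert–Schmidt error is of exact order
$$Tn^{-1/2}+\varepsilon+\{(\varepsilon+n^{-1})/d\}^{1-2/p}.$$
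Thus the cost of heavy tails decreases with the rank. For infinite rank and polynomially or geometrically decaying eigenvalues, four moments give the Gaussian rate $n^{-1/2}+\varepsilon$, and three moments give the rate $n^{-1/2}$ on uncontaminated data. We deduce resistant tests for equality of two such operators, or of their eigenvalues alone, when the score laws may differ. No efficient algorithm is claimed.

*Some key words*: Characteristic function; Covariance operator; Heavy tail; Karhunen–Loève expansion; Minimax rate; Resistant test.

## 1. Introduction

Inference on variances is fragile outside the normal model (Box, 1953). An event of small probability can carry much of a variance, and such an event may be missing from the sample or be mistaken for contamination; compare Bahadur & Savage (1956). Resistant functional data analysis has therefore concentrated on substitutes for the covariance operator. These include the spherical covariance (Gervini, 2008; Boente et al., 2019), projection-pursuit scales (Bali et al., 2011) and the dispersion operators of Kraus & Panaretos (2012). Under symmetry assumptions the substitutes have the right eigenfunctions, but their eigenvalues depend on the law of the scores. Two populations with the same covariance can thus have different dispersions, and a consistency factor computed at the normal law does not remove the discrepancy.

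A separate literature estimates the covariance itself. For Gaussian data, contamination of a fraction $\varepsilon$ costs an error of order $\varepsilon$ (Chen et al., 2018; Minasyan & Zhivotovskiy, 2023); see Ozminkowski et al. (2026) for Frobenius loss. When the $L^p$ and $L^2$ norms of projections are equivalent, with at least four moments, the cost is of order $\varepsilon^{1-2/p}$, and this is optimal in that class (Abdalla & Zhivotovskiy, 2022; Oliveira & Rico, 2024; Oliveira et al., 2026). With regularly varying tails and an infinite fourth moment, the empirical covariance operator converges more slowly than $n^{-1/2}$ even on clean data (Kokoszka et al., 2019).

This paper shows that both limitations can be overcome in the model that Kraus & Panaretos (2012) use to study non-normality, where the standardized scores are independent and identically distributed. A curve then contains many draws from the score law, while contamination acts on whole curves. Among $k$ scores, a tail event of probability well above $\varepsilon/k$ occurs in too many curves to be concealed. The higher-order components, which spectral truncation discards, can therefore supply the consistency factor for the leading ones. The difficulty is to isolate those components when the eigenfunctions are unknown, the eigenvalues may be tied and fourth moments may not exist.

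We do this through a stability inequality that needs no eigenvalue gaps. It leads to a finite-sample bound for arbitrary spectra, to the Gaussian rate for common spectra of infinite rank under four moments, and to the exact minimax rate for rank at most $n^{1/2}$. Our model is narrower than the norm-equivalence class, and our contamination acts independently on different curves, whereas the works cited for that class allow an adversary to inspect the entire sample. The gain comes from the common score law: §3 shows that the order $\varepsilon^{1-2/p}$ returns, under our contamination, if a single score may have its own law.

Several ingredients are classical. Pooling variables that agree up to scale in order to learn a tail is the index-flood principle of hydrology (Hosking & Wallis, 1997), where the variables are observed directly. Differencing log characteristic functions is the method of the Darmois–Skitovich theorem (Kagan et al., 1973), and characteristic functions are used for independent component analysis by Chen & Bickel (2005), among others. We also use minimum distance fitting (Donoho & Liu, 1988) and the median of means (Lugosi & Mendelson, 2019). The main proofs are in the Appendix.

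## 2. Second-order inference based on self-calibration

### 2·1. *The model*

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. For operators, $\|\cdot\|$ denotes the Hilbert–Schmidt norm. We consider
$$X=\mu+\sum_{j\ge1}\lambda_j^{1/2}\beta_j\varphi_j,$$
where $\lambda_1\ge\lambda_2\ge\cdots\ge0$ are summable, the $\varphi_j$ are orthonormal, and the $\beta_j$ are independent with common law $F\in\mathcal F$. We call $P=(\lambda,\varphi,F)$ a model. Its covariance operator is $\mathscr C=\mathscr C_P=\sum_j\lambda_j\varphi_j\otimes\varphi_j$. Both $\mu$ and $P$ are unknown, and $F$ need not be symmetric or continuous.

*Condition* 1. The laws in $\mathcal F$ have mean zero, unit variance and uniformly integrable squares. The standard normal law may belong to $\mathcal F$, but it is not a weak limit of non-normal members.

The main example is $\mathcal F_p$, for $2<p\le4$ and fixed $M,\gamma>0$. It consists of the standardized laws with $E|\beta|^p\le M$ that are either normal or at Kolmogorov distance at least $\gamma$ from the standard normal law. Condition 1 is assumed throughout. The letter $c$ denotes positive constants that may change from line to line and, unless stated otherwise, depend only on $\mathcal F$.

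*Condition* 2. We observe $\tilde X_1,\dots,\tilde X_n$. The pairs $(X_i,\tilde X_i)$ are independent, each $X_i$ is distributed as $X$, and $\sum_i\mathrm{pr}(\tilde X_i\ne X_i)\le\varepsilon n$.

This covers gross-error and total variation neighbourhoods, as well as a fixed set of independently generated outliers. Whether and how a curve is altered may depend on that curve.

Two quantities enter the bounds. The first measures how well a variance is estimated from $N$ clean scores:
$$\omega(N)=N^{-1/2}+\sup_{F\in\mathcal F}E\Big|N^{-1}\sum_{i=1}^N\beta_i^2-1\Big|,\qquad \omega(x)=\omega(\lfloor x\rfloor)\quad(x\ge1).$$
We have $\omega\le3$. Uniform integrability gives $\omega(N)\to0$, and Jensen's inequality shows that $N\omega(N)$ is nondecreasing over the integers. For independent centred variables and $1\le q\le2$, $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr & Esseen, 1965). Hence $\omega(x)\le cx^{-(1-2/p)}$ for $\mathcal F_p$.

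The second quantity is the effective dimension
$$N_P(s)=\sum_j\frac{\lambda_j}{\lambda_j+s}\quad(s>0),\qquad r_k=r_k(P)=N_P(\lambda_k),$$
with $r_k=\infty$ if $\lambda_k=0$. The sequence $r_k$ is nondecreasing and $\mathrm{tr}\,\mathscr C\le2\lambda_1r_1$. When $\lambda_k>0$, we have $k/2\le r_k\le k+\sum_{j>k}\lambda_j/\lambda_k$.

### 2·2. *A dispersion operator proportional to the covariance*

Let $X'$ be an independent copy of $X$. Then $Z=(X-X')/2^{1/2}$ has mean zero, covariance $\mathscr C$ and independent symmetric scores $\zeta_j=(\beta_j-\beta_j')/2^{1/2}$. Put $g_F(x)=-\log E\cos(x\zeta_1)$ for $|x|\le1$. These functions are even, with $g_F(0)=0$ and $g_F''(0)=1$. Uniform integrability makes the $g_F''$ equicontinuous, so we can fix $x_0\in(0,1]$ such that
$$1/2\le g_F''(x)\le2,\qquad x^2/4\le g_F(x)\le x^2\qquad(|x|\le x_0,\ F\in\mathcal F).\tag{1}$$
Set $\ell=(x_0/100)^2$, and let $\theta_F\in[\ell^{1/2},2\ell^{1/2}]$ solve $g_F(\theta_F)=\ell$. We define the dispersion operator
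$$\mathscr S_P=\mathscr C_P/\theta_F^2 .$$
Its eigenvalues are resistant squared scales of the principal components, and $\theta_F^2$ is the unknown consistency factor.

Write $f_P(t)=E\cos\langle t,Z\rangle$ and $|t|_{P,s}^2=\langle t,\mathscr C_Pt\rangle+s\|t\|^2$. The next result states that $f_P$ determines the components of a non-normal model in a Lipschitz manner, however closely the eigenvalues are spaced.

PROPOSITION 1. *There are constants $\eta_0,c>0$ with the following property. Let $P=(\lambda,\varphi,F)$ and $Q=(\nu,\psi,G)$ be models, and let $s>0$ and $0<\eta\le\eta_0$. Suppose that $|f_P(t)-f_Q(t)|\le\eta$ whenever $|t|_{P,s}\le1$ and $|t|_{Q,s}\le1$.*

(i) *For every $t$, $|t|_{Q,s}^2/8\le|t|_{P,s}^2\le8|t|_{Q,s}^2$.*

(ii) *If $G$ is not normal and $\nu_l\ge s$, then $F$ is not normal, and there is an index $j$ such that $e=\psi_l-\langle\psi_l,\varphi_j\rangle\varphi_j$ satisfies*
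$$\|e\|\le c\eta,\qquad\langle e,\mathscr C_Pe\rangle\le c\eta^2\nu_l,\qquad\Big|\frac{\lambda_j/\theta_F^2}{\nu_l/\theta_G^2}-1\Big|\le c\eta.\tag{2}$$

We take $\eta_0$ small enough that $c\eta_0\le1/10$ in (2). By the middle inequality, a fitted score is a multiple of a true score plus independent noise of variance $O(\eta^2)$. This quadratic dependence allows many imprecisely estimated components to be used for calibration.

### 2·3. *The estimator*

Fix an integer $k\ge1$ and a confidence parameter $L\ge1$, and put
$$\delta=\varepsilon+(L/n)^{1/2},\qquad\varepsilon_L=\varepsilon+L/n.$$
Form the differences $\tilde Z_i=(\tilde X_{2i-1}-\tilde X_{2i})/2^{1/2}$, and take three fixed disjoint groups $I_1,I_2,I_3$ of $m=\lfloor n/6\rfloor$ differences each.

*Step* 1. Let $\hat f(t)=m^{-1}\sum_{i\in I_1}\cos\langle t,\tilde Z_i\rangle$. Call a model $Q$ compatible if
$$\sup_{|t|_{Q,s}\le1}|\hat f(t)-f_Q(t)|\le c_0[\delta+\{N_Q(s)/n\}^{1/2}]\quad\text{for all }s>0,\tag{3}$$
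where $c_0$ is a sufficiently large numerical constant. Among compatible models, choose $Q_1$ to minimize $\mathrm{tr}\,\mathscr C_Q$ and $Q_2$ to minimize $r_k(Q)$, each within a factor of two. If $Q_1$ has normal scores, return $\hat{\mathscr C}=\mathscr C_{Q_1}$.

*Step* 2. Otherwise, let $(\nu_l,\psi_l)$ be the eigenpairs of $Q_2$ and put $u_l=\nu_l^{-1/2}\psi_l$ for $l\le k$. Let $\hat\theta_l$ be the smallest minimizer over $x\in[0,x_0/4]$ of
$$\Big|m^{-1}\sum_{i\in I_2}\cos(x\langle u_l,\tilde Z_i\rangle)-\exp(-\ell)\Big|.$$

*Step* 3. Define the within-curve average
$$V(z)=k^{-1}\sum_{l=1}^k\hat\theta_l^2\langle u_l,z\rangle^2 .$$
Take $K=\lceil32(2\varepsilon n+L)\rceil$ disjoint blocks of size $B=\lfloor m/K\rfloor$ from $I_3$. Let $\hat V$ be a median of the block means of $V(\tilde Z_i)$, and return $\hat{\mathscr C}=\hat V\mathscr S_{Q_1}$.

If a step cannot be carried out, return zero. Replacing $\mathcal F$ by its weak closure changes neither Condition 1 nor $\omega$. The models then form a standard Borel space, and the Jankov–von Neumann theorem provides universally measurable choices in Step 1.

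THEOREM 1. *Assume Conditions 1 and 2. There is a constant $c$, depending only on $\mathcal F$, such that if $\delta\le1/c$ and $r_k\le n/c$, then with probability at least $1-4\exp(-L)$,*
$$\|\hat{\mathscr C}-\mathscr C\|\le c\,\frac{\mathrm{tr}\,\mathscr C}{n^{1/2}}+c\,\|\mathscr C\|\Big\{\delta+\frac{r_k}{n}+\omega\Big(\frac{k}{\varepsilon_L}\Big)\Big\}.\tag{4}$$

Apart from the constant, the tails enter only through the last term, which vanishes as $k$ grows. For example, fix a small $\varepsilon>0$, take $L=\log n$, and fix $k$ so large that $\omega(x)\le\varepsilon$ for all $x\ge k$. For every model of infinite rank, the error is then at most $c\varepsilon\|\mathscr C\|$ with probability tending to one. This requires no moment of order above two.

Call a spectrum $\kappa$-regular if $r_k\le\kappa k$ for all $k$. Such a spectrum has infinite rank. Examples are $\lambda_j\asymp j^{-a}$ and $\lambda_j\asymp a^{-j}$ with $a>1$.

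COROLLARY 1. *Let $\mathcal F=\mathcal F_p$, assume Condition 2, let the spectrum be $\kappa$-regular, and take $k=\lceil n\delta\rceil$. There is $c=c(\mathcal F,\kappa)$ such that, if $\delta\le1/c$, then with probability at least $1-4\exp(-L)$,*
$$\|\hat{\mathscr C}-\mathscr C\|\le\rho\|\mathscr C\|,\qquad\rho=c\big[\delta+\{\varepsilon_L/(n\delta)\}^{1-2/p}\big].\tag{5}$$
*In particular, $\rho=O(\delta+n^{-(1-2/p)})$. Moreover, $\rho=O(\delta)$ if $p=4$, or if $p\ge3$ and $\varepsilon\le L/n$.*

*Proof.* Insert $\mathrm{tr}\,\mathscr C\le2\kappa\|\mathscr C\|$ and $r_k/n\le2\kappa\delta$ in (4). The general bound on $\rho$ and the case $p=4$ follow from $\varepsilon_L\le\delta$. If $\varepsilon\le L/n$, then $\varepsilon_L/(n\delta)\le2L^{1/2}n^{-3/2}$, whose cube root is $O(\delta)$. ∎

### 2·4. *The two-sample test*

Equality of spatial dispersion operators is not the same hypothesis as equality of covariance operators. For a process of rank one with symmetric scores, the spatial dispersion has eigenvalue $\lambda_1\,\mathrm{med}(\beta_1^2)$. This is about $0{\cdot}45\lambda_1$ for normal scores and equals $0{\cdot}75\lambda_1$ for uniform scores. Corollary 1 yields a test about the covariances themselves. It also yields a comparison of eigenvalues alone, which Kraus & Panaretos (2012, §4) note is not directly available from their approach.

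Let $D(\mathscr C_1,\mathscr C_2)$ be either $\|\mathscr C_1-\mathscr C_2\|$ or the $\ell^2$ distance between the ordered eigenvalue sequences.

COROLLARY 2. *Let two samples satisfy the assumptions of Corollary 1, with possibly different sizes, means and score laws. Let $\rho$ be the larger of the two values in (5), and suppose that $\rho\le1/2$. Reject $H_0:D(\mathscr C_1,\mathscr C_2)=0$ when*
$$D(\hat{\mathscr C}_1,\hat{\mathscr C}_2)>2\rho(\|\hat{\mathscr C}_1\|+\|\hat{\mathscr C}_2\|).$$
*The level is at most $8\exp(-L)$. The power is at least $1-8\exp(-L)$ whenever $D(\mathscr C_1,\mathscr C_2)>4\rho(\|\mathscr C_1\|+\|\mathscr C_2\|)$.*

*Proof.* Both choices of $D$ are pseudometrics bounded by the Hilbert–Schmidt distance, the second by the Hoffman–Wielandt inequality. Put $A=\|\mathscr C_1\|+\|\mathscr C_2\|$. When (5) holds in both samples, the statistic is within $\rho A$ of $D(\mathscr C_1,\mathscr C_2)$, and the threshold lies in $[\rho A,3\rho A]$. ∎

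## 3. Optimality and the role of the rank

The tail term in (4) cannot be removed. Consider all models with $F\in\mathcal F_p$, rank $d$, $\|\mathscr C\|\le1$ and $\mathrm{tr}\,\mathscr C\le T$. Let $R^*$ be the infimum of those $R$ for which some estimator satisfies $\mathrm{pr}(\|\hat{\mathscr C}-\mathscr C\|>R)\le1/10$ for all these models and all contaminations obeying Condition 2.

THEOREM 2. *Let $2<p\le4$, $M\ge10$ and $0<\gamma\le0{\cdot}03$. There is $c=c(p,M,\gamma)$ such that, for $1\le T\le d^{1/2}$, $n\ge\max(d^2,c)$ and $\varepsilon\le1/c$,*
$$R^*\asymp\frac{T}{n^{1/2}}+\varepsilon+\Big(\frac{\varepsilon+n^{-1}}{d}\Big)^{1-2/p},$$
*with implied constants depending only on $p$, $M$ and $\gamma$.*

The first two terms are unavoidable for Gaussian data. At $d=1$ the third is the usual price of estimating a variance under heavy tails. With four moments, for instance, it is absorbed by the Gaussian terms once $d\ge1/\varepsilon$.

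The lower-bound constructions have two further consequences. First, for a Gaussian model with only $\lambda_1$ unknown, multiplying $\lambda_1$ by $1+\max(\varepsilon,n^{-1/2})$ cannot be detected reliably. For fixed $L$, the rate $\delta$ in Corollary 1 is therefore optimal. Second, if the scores may have different laws, the tail perturbation in the proof can be applied to the first score alone. This forces an error of order $\lambda_1(\varepsilon+n^{-1})^{1-2/p}$ for every spectrum, so independence without a common law is not enough.

Some questions remain open. We do not know whether the second term in (5) is optimal when it dominates, or whether separation from the normal law is necessary. The estimator uses $\mathcal F$ and a bound on $\varepsilon$, and Step 1 is a nonconvex search over models. The constants, including those in the test threshold, come partly from a compactness argument. The results thus establish what is statistically attainable, and a practical implementation would need further work.

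## Appendix

### *Proof of Proposition 1*

Write $\Delta_xg(w)=g(w+x)-g(w)$, and use the same notation for functions on $\mathcal H$.

LEMMA A1. *For each $x_1\in(0,x_0/3]$ there is $\Gamma(x_1)>0$ such that every non-normal $F\in\mathcal F$ satisfies*
$$\max_{|x|,|y|,|z|\le x_1}|\Delta_x\Delta_y\Delta_zg_F(0)|\ge\Gamma(x_1).$$

*Proof.* Otherwise, some sequence of non-normal members converges weakly to a law $F$ for which all these differences vanish. By uniform integrability, $F$ has mean zero and unit variance. Dividing by $xy$ and letting $x,y\to0$ gives $g_F''(z)=1$ for $|z|\le x_1$. The characteristic function of $\zeta_1$ is therefore standard normal near zero, so $\zeta_1$ has the normal moments and is normal. By Cramér's decomposition theorem $F$ is normal, contrary to Condition 1. ∎

Put $g=g_F$, $h=g_G$, $a_i=\lambda_i^{1/2}\varphi_i$ and $b_i=\nu_i^{1/2}\psi_i$. If $|t|_{P,s}\le x_0$ and $|t|_{Q,s}\le x_0$, then
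$$\Phi(t)=-\log f_P(t)=\sum_ig(\langle a_i,t\rangle),\qquad\Psi(t)=-\log f_Q(t)=\sum_ih(\langle b_i,t\rangle)$$
both lie in $[0,1]$ by (1). Hence $|\Phi(t)-\Psi(t)|\le3\eta$ for such $t$. We decrease $\eta_0$ below as needed.

For (i), by symmetry and homogeneity we may assume $|t|_{Q,s}\le|t|_{P,s}=x_0$. Then
$$x_0^2/4\le\Phi(t)+s\|t\|^2\le|t|_{Q,s}^2+3\eta,$$
which proves the claim if $3\eta_0\le x_0^2/8$. Writing $|\cdot|=|\cdot|_{P,s}$ for elements of $\mathcal H$, we obtain
$$|\Phi(t)-\Psi(t)|\le3\eta\qquad(|t|\le x_0/3).\tag{A1}$$

For (ii), we first find the matching index. Put $b=b_l$ and $u=\nu_l^{-1/2}\psi_l$. Since $|u|_{Q,s}^2\le2$, we have $|u|\le4$ and $\sum_i\langle a_i,u\rangle^2\le16$. Also $\Psi(xu)=h(x)$. Take $x_1=x_0/36$. By Lemma A1 and (A1), some third difference at zero of $x\mapsto\Phi(xu)$, with increments at most $x_1$, has modulus at least $\Gamma(x_1)-24\eta\ge\Gamma(x_1)/2$.

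That modulus is at most $16x_1^2$ times the largest oscillation of $g''$ over an interval of length $x_1\max_i|\langle a_i,u\rangle|$. Thus $g''$ is not constant, and $F$ is not normal. By equicontinuity, there is an index $j$ such that, with $a=a_j$,
$$\alpha=\langle a,u\rangle\quad\text{satisfies}\quad1/c\le|\alpha|\le4 .$$
In particular $\lambda_j\ge\alpha^2\nu_l\ge s/c$, so $v=\lambda_j^{-1/2}\varphi_j$ has $|v|\le c$. Put $\alpha'=\langle b,v\rangle$, and fix $x_2>0$, depending only on $\mathcal F$, with $x_2(|v|+9)\le x_0/3$.

Next we compare $a$ with $b$. Differencing along $v$ removes every term of $\Phi$ except the $j$th. Differencing along $u$ removes every term of $\Psi$ except the $l$th. Applying $\Delta_{xv}\Delta_{yu}$ in (A1) therefore gives
$$|\Delta_x\Delta_{\alpha y}g(\langle a,t\rangle)-\Delta_{\alpha'x}\Delta_yh(\langle b,t\rangle)|\le12\eta\qquad(|x|,|y|\le x_2,\ |t|\le5x_2).\tag{A2}$$
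By Lemma A1 and the lower bound on $|\alpha|$, we can choose $x,y,z\in[-x_2,x_2]$ so that $q=\Delta_x\Delta_{\alpha y}g$ satisfies $|q(\alpha z)-q(0)|\ge1/c$.

Let $t\perp b$ with $|t|\le x_2$ and $\langle a,t\rangle\neq0$. For $|z'|\le x_2$ and $|\tau|\le1$, the points $z'u$ and $z'u+\tau t$ have the same inner product with $b$. Hence (A2) yields
$$|q(\alpha z'+\tau\langle a,t\rangle)-q(\alpha z')|\le24\eta .$$
We can move from $0$ to $\alpha z$ in at most $1+4x_2/|\langle a,t\rangle|$ such steps, so $1/c\le24\eta(1+4x_2/|\langle a,t\rangle|)$. For small $\eta_0$, homogeneity now gives
$$|\langle a,t\rangle|\le c\eta|t|\qquad(t\perp b).\tag{A3}$$

We now compare $u$ with $v$. Let $r=u-\alpha v=\nu_l^{-1/2}e$, so that $\langle a,r\rangle=0$ and $\langle b,r\rangle=\|e\|^2$. Applying (A3) to $t=r-\|e\|^2u$ gives $|\alpha|\|e\|^2\le c\eta(|r|+4\|e\|^2)$, whence
$$\|e\|^2\le c\eta|r|.\tag{A4}$$
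Suppose that $r\ne0$, and now take $x=x_2$ and $y=x_2/|r|$. For $i\ne j$ we have $\langle a_i,u\rangle=\langle a_i,r\rangle$. By (1), $g(w+w')-g(w)-g(w')\ge ww'/2$ when $ww'\ge0$ and $|w+w'|\le x_0$. Consequently
$$\Phi(xu+yr)-\Phi(xu)-\Phi(yr)\ge xy\langle r,\mathscr C_Pr\rangle/2 .$$
The corresponding expression for $\Psi$ is
$$h(x+y\|e\|^2)-h(x)-h(y\|e\|^2)\le2xy\|e\|^2\le c\eta,$$
by (1) and (A4). Thus (A1) gives $\langle r,\mathscr C_Pr\rangle\le c\eta|r|$. Also $s\|r\|^2\le\|e\|^2\le c\eta|r|$. Adding these bounds shows that $|r|\le c\eta$, which is trivially true when $r=0$. Together with (A4), this proves the first two inequalities in (2).

Finally, (A1) at $\theta_Gu$ gives $|g(\alpha\theta_G)-\ell|\le c\eta$, since the terms of $\Phi$ with $i\ne j$ sum to at most $c\eta^2$. By (1),
$$|g(w)-g(w')|\ge|w^2-w'^2|/4\qquad(|w|,|w'|\le x_0).\tag{A5}$$
Hence $|\alpha^2\theta_G^2-\theta_F^2|\le c\eta$. As $\alpha^2=(\lambda_j/\nu_l)(1-\|e\|^2)$, the last inequality in (2) follows. ∎

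### *Proof of Theorem 1*

We use the standard symmetrization, contraction and bounded difference inequalities (Boucheron et al., 2013). Let $Z_i$ denote the uncontaminated differences. The number $O$ of contaminated curves satisfies $E\exp(O)\le\exp(2\varepsilon n)$. Thus, except with probability $\exp(-L)$,
$$O\le2\varepsilon n+L.\tag{A6}$$
Under (A6), contamination changes any group average of cosines by at most a numerical multiple of $\delta$.

*Compatibility of the true model.* Let $U(s)$ be the supremum in (3) for $Q=P$, computed from the $Z_i$. With independent random signs $\sigma_i$ and the identity operator $\mathscr I$, symmetrization and contraction give
$$EU(s)\le4E\Big\|m^{-1}\sum_{i\in I_1}\sigma_i(\mathscr C+s\mathscr I)^{-1/2}Z_i\Big\|\le4\{N_P(s)/m\}^{1/2}.$$
For $i\ge1$ put $U_i=\sup\{U(s):N_P(s)\le2^i\}$. The sets in (3) are nested, so $EU_i\le4(2^i/m)^{1/2}$ by monotone convergence. Changing one observation changes $U_i$ by at most $2/m$. Hence
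$$U_i\le4(2^i/m)^{1/2}+\{2(L+i)/m\}^{1/2}\quad\text{for all }i,$$
except with probability $\sum_i\exp(-L-i)\le\exp(-L)$. For each $s$, the least admissible $i$ has $2^i\le2+2N_P(s)$. With (A6), this shows that $P$ is compatible for a numerical $c_0$.

Assume henceforth that $P$ is compatible. For any compatible $Q$, Proposition 1 then applies with
$$\eta=c_0[2\delta+\{N_P(s)/n\}^{1/2}+\{N_Q(s)/n\}^{1/2}],\tag{A7}$$
or with any larger value, provided that the value is at most $\eta_0$. By part (i) and the min–max principle, $\lambda_i+s$ and $\nu_i+s$ then differ by a factor of at most eight. In particular,
$$\max(\lambda_i,\nu_i)\ge16s\quad\text{implies}\quad\min(\lambda_i,\nu_i)\ge s.\tag{A8}$$

*Estimation of the dispersion operator.* Let $Q=(\nu,\psi,G)$ be compatible, with $\mathrm{tr}\,\mathscr C_Q\le2\,\mathrm{tr}\,\mathscr C$. Since $N_Q(s)\le\mathrm{tr}\,\mathscr C_Q/s$, we may use
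$$\eta(s)=c[\delta+\{\mathrm{tr}\,\mathscr C/(ns)\}^{1/2}].$$
For small $\delta$, this is at most $\eta_0$ whenever $s\ge s_*=c_1\mathrm{tr}\,\mathscr C/n$, where $c_1$ is a large constant. The assumption on $r_k$ ensures $\lambda_1/16\ge s_*$, so (A8) gives $\nu_1\ge\lambda_1/16$. The infimum of the traces in Step 1 is therefore positive, and $Q_1$ exists. Take $Q=Q_1$. Proposition 1(ii) at $s=\lambda_1/16$, applied in both directions, shows that $F$ and $G$ are both normal or both non-normal. We claim that
$$\|\mathscr S_{Q_1}-\mathscr S_P\|^2\le c\sum_{\lambda_j>0}\lambda_j^2\eta(\lambda_j)^2+cs_*\mathrm{tr}\,\mathscr C\le c\{\delta^2\|\mathscr C\|^2+(\mathrm{tr}\,\mathscr C)^2/n\}.\tag{A9}$$
Only the first inequality needs proof.

Suppose that the laws are non-normal. Apply Proposition 1(ii) with $s=\nu_l$ to every $\nu_l\ge s_*$. Apply it also with the models exchanged and $s=\lambda_j$ to every $\lambda_j\ge s_*$. Each resulting pair $(j,l)$ has $\langle\varphi_j,\psi_l\rangle^2>1/2$, so by Bessel's inequality no index belongs to two different pairs. In each pair $\lambda_j\asymp\nu_l$ and, with a suitable sign for $\psi_l$,
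$$\|\varphi_j-\psi_l\|\le c\eta(\lambda_j),\qquad|\lambda_j/\theta_F^2-\nu_l/\theta_G^2|\le c\lambda_j\eta(\lambda_j).$$
The paired terms contribute to $\mathscr S_P-\mathscr S_{Q_1}$ the operator
$$\sum\frac{\lambda_j}{\theta_F^2}(\varphi_j-\psi_l)\otimes\varphi_j+\sum\frac{\lambda_j}{\theta_F^2}\psi_l\otimes(\varphi_j-\psi_l)+\sum\Big(\frac{\lambda_j}{\theta_F^2}-\frac{\nu_l}{\theta_G^2}\Big)\psi_l\otimes\psi_l .$$
Within each sum the terms are orthogonal, so its squared norm is at most $c\sum\lambda_j^2\eta(\lambda_j)^2$. All unpaired eigenvalues are below $s_*$, and their squares sum to at most $3s_*\mathrm{tr}\,\mathscr C$. This proves (A9) for non-normal laws.

Suppose that both laws are normal, and put $\mathscr D=\mathscr C-\mathscr C_{Q_1}$. Then $\Phi(t)-\Psi(t)=\langle t,\mathscr Dt\rangle/2$. By (A1) and polarization,
$$|\langle t,\mathscr Dt'\rangle|\le c\eta(s)|t|_{P,s}|t'|_{P,s}\qquad(s\ge s_*).$$
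Let $J$ be the number of $\lambda_j\ge s_*$, and let $\Pi_j$ project onto the orthogonal complement of $\varphi_1,\dots,\varphi_{j-1}$. Taking $s=\lambda_j$ gives $\|\Pi_j\mathscr D\varphi_j\|\le c\lambda_j\eta(\lambda_j)$ for $j\le J$. Taking $s=s_*$ bounds the operator norm of $\Pi_{J+1}\mathscr D\Pi_{J+1}$ by $cs_*$, while its trace norm is at most $3\,\mathrm{tr}\,\mathscr C$. Now (A9) follows from
$$\|\mathscr D\|^2\le2\sum_{j\le J}\|\Pi_j\mathscr D\varphi_j\|^2+\|\Pi_{J+1}\mathscr D\Pi_{J+1}\|^2 .$$
This completes the proof for normal $F$. Assume from now on that $F$ is not normal.

*Normalization of the fitted scores.* Write $Q_2=(\nu,\psi,G)$. This model exists because $r_k(Q)\ge k/2$ for every $Q$, and it satisfies $r_k(Q_2)\le2r_k$. At $s=\max(\lambda_k,\nu_k)/16$ we have $N_P(s)\le16r_k$ and $N_{Q_2}(s)\le32r_k$. Thus (A7) gives
$$\eta\le\eta_0,\qquad\eta^2\le c(\delta+r_k/n).$$
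By (A8), $\lambda_k,\nu_k\ge s$. Proposition 1(ii) with the models exchanged shows that $G$ is not normal. Applying it to $l=1,\dots,k$ gives distinct indices $j(l)$ such that
$$\langle u_l,Z\rangle=\alpha_l\zeta_{j(l)}+R_l,\qquad1/3\le|\alpha_l|\le4,\qquad ER_l^2\le c\eta^2 .$$
Here $R_l$ is a linear combination of the $\zeta_i$ with $i\ne j(l)$, expectations are conditional on the first group, and $\langle u_l,\mathscr Cu_l\rangle\le16$. By independence and (1),
$$|f_P(xu_l)-\exp\{-g_F(\alpha_lx)\}|\le c\eta^2\qquad(0\le x\le x_0/4).$$

Let $D_l$ be the supremum, over this interval, of the absolute difference between the empirical average in Step 2 and $f_P(xu_l)$. The interval contains $\theta_F/|\alpha_l|$. The definition of $\hat\theta_l$ and (A5) therefore show that $w_l=\alpha_l^2\hat\theta_l^2$ satisfies $|w_l-\theta_F^2|\le c(D_l+\eta^2)$.

For uncontaminated observations, $k^{-1}\sum_lD_l$ has conditional mean at most $cm^{-1/2}$, by contraction, and bounded differences $2/m$. Hence, outside a further event of probability $\exp(-L)$, (A6) implies
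$$k^{-1}\sum_l|w_l-\theta_F^2|\le c(\delta+\eta^2).\tag{A10}$$

*Estimation of the consistency factor.* Condition on the first two groups, and suppose that (A10) holds. We have
$$V(Z)-\theta_F^2=\frac{\theta_F^2}{k}\sum_l(\zeta_{j(l)}^2-1)+\frac1k\sum_l(w_l-\theta_F^2)\zeta_{j(l)}^2+\frac1k\sum_l\hat\theta_l^2R_l^2+\frac2k\sum_l\hat\theta_l^2\alpha_l\zeta_{j(l)}R_l .$$
Average this identity over a block of $B$ uncontaminated differences. The first term then involves $kB$ independent scores. Since $\zeta^2=(\beta^2+\beta'^2)/2-\beta\beta'$, its $L^1$ norm is at most $\omega(kB)$. The second and third terms have $L^1$ norms at most $c(\delta+\eta^2)$.

For a single difference, the fourth term is a linear combination of the centred orthonormal variables $\zeta_i\zeta_{i'}$, $i<i'$. Each of these occurs at most twice, because the $j(l)$ are distinct. The squared coefficients therefore sum to at most $c\eta^2/k$, and the block average has $L^2$ norm at most $c(kB)^{-1/2}\le c\,\omega(kB)$.

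By Markov's inequality, an uncontaminated block mean differs from $\theta_F^2$ by more than $c\{\delta+\eta^2+\omega(kB)\}$ with probability at most $1/8$. By Hoeffding's inequality, at most $K/4$ blocks do so, except with probability $\exp(-K/32)\le\exp(-L)$. Under (A6), contamination affects at most $K/32$ further blocks, so the median obeys the same bound.

Since $1/(c\varepsilon_L)\le B\le1/\varepsilon_L$ and $N\omega(N)$ is nondecreasing, we conclude that
$$|\hat V-\theta_F^2|\le c\{\delta+r_k/n+\omega(k/\varepsilon_L)\}.$$
In particular $\hat V\le c$. Combining this with (A9) and
$$\|\hat{\mathscr C}-\mathscr C\|\le\hat V\|\mathscr S_{Q_1}-\mathscr S_P\|+|\hat V-\theta_F^2|\,\|\mathscr S_P\|$$
proves (4). The four exceptional events have total probability at most $4\exp(-L)$. ∎

### *Proof of Theorem 2*

For the upper bound, apply Theorem 1 with $L=4$ and $k=d$. Here $r_d/n\le d/n\le n^{-1/2}$.

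For the lower bound, put $\tau=\max\{\varepsilon,1/(2n)\}$, and consider two laws of $X$ at total variation distance at most $\tau$. If $\tau=\varepsilon$, a maximal coupling turns one into the other under Condition 2. Otherwise their $n$-fold products are at distance at most $1/2$. In either case, $R^*$ is at least half the distance between their covariance operators.

Fix $\mathscr C_0$ of rank $d$, with $\lambda_1=1/4$ and trace at most $1/2$. For Gaussian scores, multiplying $\lambda_1$ by $1+\varepsilon$ changes the law by at most $\varepsilon$ in total variation, by Pinsker's inequality. Hence $R^*\ge\varepsilon/8$.

Next take scores uniform on $[-3^{1/2},3^{1/2}]$, and let $\pi=\tau/(50d)$. Construct a second process by replacing each score, independently with probability $\pi$, by a random sign times $\pi^{-1/p}$. The two laws of $X$ differ by at most $d\pi\le\tau$ in total variation. The second has covariance $v\mathscr C_0$, where
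$$v=1-\pi+\pi^{1-2/p},\qquad\pi^{1-2/p}/2\le v-1\le1 .$$
Both standardized score laws have $p$th absolute moment at most $3^{p/2}+1\le10$. At $-3^{1/2}$ their distribution functions are at most $0{\cdot}01$, whereas the standard normal distribution function exceeds $0{\cdot}04$. Both laws therefore belong to $\mathcal F_p$, and $R^*\ge\pi^{1-2/p}/16$. This gives the third term.

Finally, let $q=\lfloor T^2\rfloor\le d$. Consider uncontaminated Gaussian models whose covariance has a $q\times q$ block
$$(4T)^{-1}\{I_q+W/(100n^{1/2})\},$$
where $W$ ranges over the symmetric matrices with entries $\pm1$. Complete it by a fixed block of rank $d-q$ and trace at most $1/4$. Since $q\le n^{1/2}$, the perturbation of $I_q$ has norm at most $1/100$, and all these models lie in the class.

Changing one of the $q(q+1)/2$ free signs gives sample laws with Kullback–Leibler divergence at most $10^{-3}$, and hence total variation distance below $1/10$. Given any estimator, estimate each sign by the nearer of the two possible values of the corresponding entry. By Assouad's lemma (Tsybakov, 2009, Ch. 2), for some $W$ the expected proportion of wrong signs is at least $0{\cdot}45$. With probability at least $1/4$, at least a quarter of the signs are then wrong. On that event the error is at least $(q^2/8)^{1/2}/(400Tn^{1/2})\ge T/(cn^{1/2})$.

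The largest of the three lower bounds is at least one third of their sum, which completes the proof. ∎
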